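# Self-Aligning Particle Filters for Universal Probabilistic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential Monte Carlo on a probabilistic program can need exponentially many particles when the executions it compares have made unequal progress through the model. We show that a suitable alignment can be recovered from executions alone. Suppose a program has a hidden division into $n$ stages, along which particle filtering is stable and the prior forgets its past. We give a particle filter that knows neither the stages nor the code, and that estimates the evidence and posterior expectations in $O(n^4\log n)$ program steps. This is optimal up to logarithmic factors: every black-box algorithm needs $\Omega(n^4/\log^3 n)$ steps, whereas $O(n^2)$ suffice when the stages are known. Without forgetting, the cost is exponential. For mixing programs with soft conditioning, inference remains polynomial even if only the total weights of completed runs are visible.

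## 1 Introduction

Sequential Monte Carlo (SMC) is a standard inference method for universal probabilistic programs. It runs many executions, called *particles*, and periodically resamples them according to their weights. Boreale and Collodi [1] give an infinite-trace semantics to Probabilistic Program Graphs (PPGs) and relate it to Feynman–Kac (FK) models. From this they derive a consistent, vectorized Particle Filter (PF), which advances all particles in lock-step and resamples after every transition.

Consistency does not say how many particles are needed. Lock-step execution makes all particles ready for resampling at the same moment, but it does not make them comparable. When loops have random length, one particle may have paid for many observations and another for few. Resampling then ignores progress, or penalizes it. Example 1 shows that this can cost an exponential factor on a one-line program.

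This is the *alignment problem*. It is a known obstacle in applications [4], and is handled by manual rewriting or static analysis [3]. We ask whether it is a computational obstacle at all. If some unknown choice of resampling points makes SMC efficient, can an engine that only executes the program be efficient too?

The answer is yes, under a forgetting condition that follows from the usual mixing assumption of filtering theory. Ideally, particles would be compared at equal expected future weight. That weight is an exponentially small product, which plain simulation cannot estimate. We instead estimate a *sum*, the total of $1-\text{score}$ over the rest of the run. The sum does not determine the future weight, even approximately. Nevertheless, it works as a clock: stopping all particles when it crosses a common threshold aligns them well enough for SMC.

**Main contributions.**

1. A self-aligning PF with polynomial cost (Theorem 1). It allows hard conditioning, unbounded inner loops, and stage boundaries that depend arbitrarily on the store.
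2. A variant for soft conditioning that uses only total weights (Theorem 2). Its guarantee is unaffected by where the program places its scores.
3. Matching lower bounds for all black-box algorithms. The exponent 4 in Theorem 1 is optimal (Theorem 3), and its exponential dependence on the forgetting constant is unavoidable (Theorem 4).

Sections 2 and 3 introduce FK models and programs. Section 4 presents the algorithms and Section 5 the lower bounds. All proofs are in Appendix A.

**Related work.** Lundén, Borgström and Broman [2] prove asymptotic correctness for arbitrary placements of resampling, under mild restrictions. The closest work to ours is that of Lundén et al. [3], who find aligned program points by control-flow analysis and report large experimental gains. Their analysis is sound but conservative, treats code under a random branch as unaligned, and gives no bound on the cost of inference.

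Polynomial bounds for particle methods are known when the model already comes with suitable levels or an approximate value function [5, 6, 7, 8, 9, 10]. Our Lemma 1 is a bound of this known kind. To our knowledge, no polynomial guarantee was available when the levels themselves are hidden.

Resampling at threshold crossings is borrowed from multilevel splitting [11], where the user supplies the level function. Pilot simulations appear in lookahead SMC [12, 13], where they estimate future weights. Twisted filters [14] fit future weights within a chosen class of functions of the state.

Theorem 3 uses standard estimates for flows on trees [15]. Query lower bounds for trees with visible edge labels were studied by Pemantle [16].

## 2 Preliminaries on Feynman–Kac models

An *FK model* consists of a Markov chain $U_0,\dots,U_m$, with $U_0$ fixed, and nonnegative potentials $G_p=G_p(U_p)$. For $p\le q$ let
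$$h_{p,q}(u):=\mathrm E[G_{p+1}\cdots G_q\mid U_p=u],\qquad Z_q:=h_{0,q}(U_0).$$
We assume $0<Z_q<\infty$.

The bootstrap PF with $N$ particles builds measures $\Gamma^N_p$, of total mass $Z^N_p$, starting from $\Gamma^N_0=\delta_{U_0}$. In round $p$ it draws $N$ states independently from $\Gamma^N_{p-1}/Z^N_{p-1}$. It moves each by one step of the chain, obtaining $U_p^{(i)}$, and sets
$$\Gamma^N_p:=\frac{Z^N_{p-1}}N\sum_{i=1}^N G_p(U_p^{(i)})\,\delta_{U_p^{(i)}}.$$
A zero measure stays zero.

For $f$ with values in $[0,1]$, the outputs are $\hat Z:=Z^N_m$ and $\hat f:=\Gamma^N_m(f)/\hat Z$. For $0<\varepsilon\le1$, we call them *$\varepsilon$-accurate* if
$$|\hat Z/Z_m-1|\le\varepsilon\quad\text{and}\quad \big|\hat f-\mathrm E[G_1\cdots G_mf(U_m)]/Z_m\big|\le\varepsilon .$$

**Lemma 1** (cf. [5, 6]). *Suppose that for all $1\le p\le q\le m$ and all $u$,*
$$\mathrm E\big[(G_p\,h_{p,q}(U_p))^2\mid U_{p-1}=u\big]\le K\,(Z_q/Z_{p-1})^2. \tag{1}$$
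*If $N\ge200Km/\varepsilon^2$, the outputs are $\varepsilon$-accurate with probability at least $23/25$.*

## 3 Probabilistic programs

**Programs and black-box access.** We need only the operational semantics of a PPG [1]. It consists of a state space $\Omega$, an initial state $x_0$, a Markov kernel $\kappa$, and a score function $\mathrm{sc}:\Omega\to[0,1]$. A state is a store together with a checkpoint. Terminated states are absorbing and have score 1. The kernel ignores scores, so a run can continue after a score of zero.

A run $X_0=x_0,X_1,\dots$ has weight $w:=\prod_{t\ge1}\mathrm{sc}(X_t)$; we omit the constant factor $\mathrm{sc}(x_0)$. Our programs terminate almost surely. The *evidence* is $Z:=\mathrm E[w]$. For a function $f$ of the terminated run, with values in $[0,1]$, the semantics is $[\![S]\!]f:=\mathrm E[fw]/Z$.

A *black-box algorithm* holds handles to the states it has generated. In one *step* it picks any such state $x$ and receives a handle to a fresh sample from $\kappa(x)$, with its score and checkpoint. It can evaluate $f$ on terminated runs, but cannot otherwise read stores. Its cost is the number of steps. Rejection sampling, the PF of [1], and methods with backtracking or lookahead all fit this model.

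**Stagings.** The following structure appears only in the analysis. The algorithms are never given it.

**Definition 1** (staging). A *staging with $n$ stages* measurably assigns a stage in $\{0,\dots,n\}$ to each state. The initial state has stage 0, exactly the terminated states have stage $n$, and each transition raises the stage by 0 or 1.

Let $T_k$ be the first time in stage $k$, and let $Y_k:=X_{T_k}$. Let $\mathcal Y_k$ be a measurable set of stage-$k$ states containing all those through which the stage can be entered, with $\mathcal Y_0=\{x_0\}$. For $k\le l$, define the *weight* and the *loss*
$$w_{k,l}:=\prod_{T_k<t\le T_l}\mathrm{sc}(X_t),\qquad \ell_{k,l}:=\sum_{T_k<t\le T_l}\big(1-\mathrm{sc}(X_t)\big).$$
We write $\mathrm E_x$ for expectation over runs started at $x$. Unreachable states may be discarded, and states may be extended with their history.

**Definition 2** (regularity). Let $C\ge2$ and $D,\lambda\ge1$. A staging is *$(C,D,\lambda)$-regular* if the following hold for all $k<l\le n$ and $y,y'\in\mathcal Y_k$.

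- **(R1) Stability.** $\mathrm E_y[w_{k,l}]\le C\,\mathrm E_{y'}[w_{k,l}]$ and $\mathrm E_y[w_{k,k+1}]\ge1/C$.
- **(R2) Forgetting.** $|\mathrm E_y[\ell_{k,n}]-\mathrm E_{y'}[\ell_{k,n}]|\le D$ and $\mathrm E_y[\ell_{k,k+1}^2]\le D^2$.
- **(R3) Progress.** From every nonterminated state, the next stage is reached in at most $\lambda$ expected steps.

Condition (R1) is the usual requirement for an efficient aligned PF. Resampling at the times $T_k$ satisfies (1) with $K=C^4$, so a *known* staging gives expected cost $O(C^4\lambda n^2/\varepsilon^2)$.

Regularity follows from the classical mixing condition [7]. Let $Q_k(y,\cdot):=\mathrm E_y[w_{k,k+1}\,1_{\{Y_{k+1}\in\cdot\}}]$. For $A\ge2$, call the staging *$A$-mixing* if there are probability measures $\nu_k$ with
$$A^{-1}\nu_k\le Q_k(y,\cdot)\le A\,\nu_k\qquad(k<n,\ y\in\mathcal Y_k).$$

**Lemma 2.** *An $A$-mixing staging that satisfies (R3) and $\mathrm E_y[\ell_{k,k+1}^2]\le L^2$ for all $k<n$ and $y\in\mathcal Y_k$, where $L\ge1$, is $(A^2,AL,\lambda)$-regular.*

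**Example 1.** Consider the program

```
k := 0; while (k < n) { k := k + flip(1/2); score(1/2) }
```

The counter gives a mixing staging with absolute constants. Here and below, the exit transition belongs to the last stage.

A stage lasts $j$ iterations with prior probability $2^{-j}$ and posterior probability $3\cdot4^{-j}$. Runs with at most $3n/2$ iterations therefore have posterior probability tending to 1. Their prior probability is at most $e^{-n/12}$, by Hoeffding's inequality.

In the lock-step PF, all weights are equal until some particle leaves the loop. With equal weights, each particle is marginally a prior run. So the filter sees such a run with probability at most $2nNe^{-n/12}$.

**Example 2.** A fixed irreducible continuous-time chain on a finite set is observed at times $1,\dots,n$. Each transition simulates it up to its next jump or the next observation, whichever comes first. The likelihoods may vanish on some states, provided their maxima are bounded below.

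The integer part of the simulated time gives a mixing staging, with constants independent of $n$. This staging is a property of the store, and every score occurs under a random branch.

## 4 Self-alignment

**The clock.** A *rollout* from $x$ runs the program from $x$ to termination and records its total loss. A *reading* $\hat c(x)$ is the median of $J$ averages, each over $20n$ independent rollouts, with $J$ odd. At a terminated state the reading is 0.

**Algorithm 1** (self-aligning PF). *Input:* the number of rounds $m$, the number of particles $N$, and the parameters of a reading.

1. Take a reading at $x_0$, place $N$ particles there, and set $\hat Z:=1$.
2. For $p=1,\dots,m$:
   - Set all weights $W^{(i)}:=1$.
   - Call a particle *active* if it has not terminated and either its last reading exceeds $m-p$ or $p=m$.
   - While some particles are active, advance each of them by one step, multiply its weight by the new score, and take a fresh reading.
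   - Multiply $\hat Z$ by the mean weight, and stop if this is zero.
   - If $p<m$, resample the particles multinomially, together with their readings.
3. Return $\hat Z$ and the weighted average $\hat f$ of $f$ over the particles.

The algorithm vectorizes in the manner of [1]. Inactive particles are masked, and rollouts are independent executions that need no communication.

Fix a regular staging and let $\theta_k:=\mathrm E[\ell_{k,n}]$. With $m:=\lceil nD\rceil$,
$$0\le\theta_k-\theta_{k+1}\le D,\qquad\theta_n=0,\qquad\theta_0\le m. \tag{2}$$
The first lemma says that a stretch of bounded expected loss cannot have tiny expected weight, however many stages it contains. Put $I(a,b):=\inf_{y\in\mathcal Y_a}\mathrm E_y[w_{a,b}]$.

**Lemma 3.** *For $a\le b$, $\;I(a,b)\ge(2C^2)^{-2(\theta_a-\theta_b)-1}$.*

Call a reading at a state $x$ of stage $k<n$ *good* if
$$\hat c(x)\ge\theta_{k+1}-2D,\qquad\text{and}\qquad \hat c(x)\le\theta_k+2D\ \text{ when }x\in\mathcal Y_k .$$
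Along a run, let $\sigma_p$ be the time at which round $p$ ends. Thus $\sigma_0=0$, $\sigma_m=T_n$, and otherwise $\sigma_p$ is the first time a reading is at most $m-p$. For $0\le p\le m$, define
$$a_p:=\min\{k:\theta_k\le m-p+3D\},\qquad b_p:=\min\{k:\theta_k\le m-p-2D\ \text{ or }\ k=n\}.$$
Both sequences are nondecreasing, and $a_p\le b_p$.

The algorithm need not find the stage boundaries. It is enough that each $\sigma_p$ falls between two boundaries that are the same for all particles.

**Lemma 4** (sandwich). *Assume (2). If all readings are good, then $T_{a_p}\le\sigma_p\le T_{b_p}$ for all $p$. Moreover,*
$$\theta_{a_{p-1}}-\theta_{b_p}\le7D\quad(1\le p\le m),\qquad\sum_{p=1}^m(b_p-a_{p-1})\le7Dn .$$

**Theorem 1** (self-alignment). *Suppose the program has a $(C,D,\lambda)$-regular staging with $n$ stages. With parameters depending only on $n,C,D,\lambda,\varepsilon$, Algorithm 1 has probability at least $3/4$ of returning $\varepsilon$-accurate estimates of $Z$ and $[\![S]\!]f$ within*
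$$C^{O(D)}\,\lambda^2\,n^4\,\varepsilon^{-2}\log(2n\lambda/\varepsilon)$$
*steps. Upper bounds on $n,C,D,\lambda$ may be used in place of their values.*

**Example 3.** In Example 1, the expected remaining loss at counter value $k$ is exactly $n-k$. The readings recover the counter up to a constant without inspecting the store. The cost falls from exponential to $O(n^4\log n)$.

**Inference from total weights.** Algorithm 1 relies on each score being emitted in the stage it belongs to. The semantics is indifferent to this: a program may accumulate its scores in a variable and emit their product at the end. Bootstrap resampling then has no information to act on.

Consider therefore a weaker oracle, which hides all scores and reports only the total weight $w$ of a terminated run. For a partial run, let $\mu$ and $v$ be the conditional mean and variance of $\log w$. Rollouts give estimates $\hat\mu$ and $\hat v$, which are exact at termination. We modify Algorithm 1 in three ways:

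- the reading is $\hat v$;
- the weight in round $p$ is $\exp(\hat\mu_{\sigma_p}-\hat\mu_{\sigma_{p-1}})$;
- $\hat Z$ is initialized to $\exp(\hat\mu_0)$.

Along each run, these factors telescope to $w$.

**Theorem 2** (total weights suffice). *Suppose the program has an $A$-mixing staging with $n$ stages that satisfies (R3), and that $w_{k,k+1}\ge1/A$ always. With suitable parameters, the modified algorithm has probability at least $3/4$ of being $\varepsilon$-accurate within $O_A\big(\lambda^2n^5\varepsilon^{-2}\log(2n\lambda/\varepsilon)\big)$ steps.*

The guarantee therefore survives any rewriting that moves, splits or merges scores while preserving their product along each run.

## 5 Lower bounds

Algorithm 1 is slower than an aligned PF by a factor of about $n^2$. No black-box method avoids this.

**Theorem 3** (optimality). *There are absolute constants $C,D,\lambda$ with the following property. For all large $n$ there are two single-loop PPGs, each with a $(C,D,\lambda)$-regular staging of $n$ stages, and a Boolean observable $f$. Suppose a black-box algorithm performs one of these tasks on both programs, with probability at least $3/4$, within $B$ steps:*

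- *estimating $Z$ with relative error at most $1/5$;*
- *estimating $[\![S]\!]f$ with additive error at most $1/5$.*

*Then $B=\Omega(n^4/\log^3n)$.*

The two programs differ by roughly $1/n$ in the third moment of their hidden progress per iteration. This changes the evidence by a constant factor. The proof shows that no adaptive pattern of cloning and backtracking detects it more cheaply.

One might hope that stability alone makes alignment recoverable. It does not.

**Theorem 4** (forgetting is necessary). *For every large integer $D$ there are two PPGs with $(16,D,5)$-regular stagings and the same number $n=\Theta(D)$ of stages, with the following property. Any black-box algorithm that estimates $Z$ on both with relative error at most $1/5$, with probability at least $3/4$, needs at least $\frac12e^{D/200}$ steps.*

On these programs, an aligned PF needs only $O(n^2)$ steps.

## 6 Conclusion

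**Alignment from executions (Section 4).** For stable programs that forget their past, polynomial-time inference requires neither annotations nor analysis of the code. For mixing programs with soft conditioning, it does not require intermediate scores either.

**The price of alignment (Section 5).** For fixed, sufficiently large regularity constants and $\varepsilon=1/5$, the worst-case black-box cost is $n^4$ up to logarithmic factors. Knowing the stages reduces it to $O(n^2)$. Static information thus gives a polynomial gain under forgetting, and can give an exponential gain without it.

**Future directions.** We have not implemented the algorithms, and the constants are large. A practical version might learn the clock as a function of the store, which the lower bounds do not exclude. Our hypotheses are uniform over entry states, and averaged versions would cover more models. We do not know whether the exponent 5 in Theorem 2 is optimal, or whether Theorem 1 extends to runtimes that abort at a failed observation.

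## Appendix A. Proofs

### Proof of Lemma 1

Fix $q$ and a function $g$ with $|g|\le1$. Let $h^g_{p,q}(u):=\mathrm E[G_{p+1}\cdots G_q\,g(U_q)\mid U_p=u]$, so that $|h^g_{p,q}|\le h_{p,q}$.

The particles of round $p$ are conditionally i.i.d. Hence $\Gamma^N_p(h^g_{p,q})$, $0\le p\le q$, is a martingale. By (1), its $p$-th increment has conditional variance at most $(K/N)(Z^N_{p-1}Z_q/Z_{p-1})^2$. Writing $r_p:=\mathrm E(Z^N_p/Z_p)^2$, we get
$$\mathrm{Var}\,\Gamma^N_q(g)\le Z_q^2\,\frac KN\sum_{p=1}^q r_{p-1}.$$
Taking $g=1$ gives $r_q\le(1+K/N)^q$ by induction. Therefore
$$\mathrm{Var}\,\Gamma^N_m(g)\le Z_m^2\big((1+K/N)^m-1\big)\le Z_m^2\varepsilon^2/100 .$$

Let $\bar f$ be the target value of $\hat f$. Apply Chebyshev's inequality to $g=1$ and to $g=f-\bar f$. With probability at least $23/25$, both $|\hat Z-Z_m|$ and $|\Gamma^N_m(f-\bar f)|$ are at most $\varepsilon Z_m/2$. Then $\hat Z\ge Z_m/2$ and $|\hat f-\bar f|\le\varepsilon$. ∎

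### Proof of Lemma 2

We have $\mathrm E_y[w_{k,l}]=\int Q_k(y,dy')\,\mathrm E_{y'}[w_{k+1,l}]$, which gives (R1).

Let $P_k$ be the unweighted kernel from $Y_k$ to $Y_{k+1}$. Since $P_k\ge Q_k\ge\nu_k/A$, it contracts oscillation (supremum minus infimum) by the factor $1-1/A$. So for functions $\varphi_j$ of oscillation at most $L$,
$$\operatorname*{osc}_{y\in\mathcal Y_k}\ \sum_{j\ge k}\mathrm E_y[\varphi_j(Y_j)]\le AL. \tag{3}$$
Taking $\varphi_j(y)=\mathrm E_y[\ell_{j,j+1}]\in[0,L]$ gives (R2). ∎

### Proof of Lemma 3

By the strong Markov property, $I(k,l')\ge I(k,l)\,I(l,l')$ for $k\le l\le l'$.

Since scores lie in $[0,1]$, we have $w_{k,l}\ge1-\ell_{k,l}$. So $\theta_k-\theta_l\le1/2$ implies $\mathrm E[w_{k,l}]\ge1/2$, and then (R1) gives $I(k,l)\ge1/(2C)$.

Starting from $k=a$, move to the largest $l\le b$ with $\theta_k-\theta_l\le1/2$. If $l<b$, move one stage further, and repeat until $b$ is reached. Each repetition contributes a factor of at least $1/(2C^2)$. Each one except possibly the last lowers $\theta$ by more than $1/2$. ∎

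### Proof of Lemma 4

The sandwich holds for $p=0$ and $p=m$, because $a_0=0$ and $b_m=n$. Let $0<p<m$.

In a stage $k<a_p$, a good reading is at least $\theta_{k+1}-2D\ge\theta_k-3D>m-p$. Hence $\sigma_p\ge T_{a_p}$. At time $T_{b_p}$, either the run has terminated or the reading is at most $\theta_{b_p}+2D\le m-p$. Hence $\sigma_p\le T_{b_p}$.

Now let $1\le p\le m$. If $b_p=0$ then $a_{p-1}=0$. Otherwise
$$\theta_{b_p}\ge\theta_{b_p-1}-D>m-p-3D,\qquad \theta_{a_{p-1}}\le m-p+1+3D.$$
In both cases $\theta_{a_{p-1}}-\theta_{b_p}\le7D$.

Finally, $a_{p-1}\le k<b_p$ implies $m-p-2D<\theta_k\le m-p+1+3D$. For each $k$, at most $5D+2\le7D$ values of $p$ satisfy this. ∎

### Proof of Theorem 1

*Readings.* Let $c_k(y):=\mathrm E_y[\ell_{k,n}]$. By (R2), $|c_k-\theta_k|\le D$ on $\mathcal Y_k$. The variable $\ell_{k,n}-c_k(Y_k)$ is the sum of the martingale differences
$$\ell_{j,j+1}+c_{j+1}(Y_{j+1})-c_j(Y_j),\qquad k\le j<n.$$
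The $j$-th has conditional variance at most $\mathrm E_{Y_j}(\ell_{j,j+1}+c_{j+1}(Y_{j+1})-\theta_{j+1})^2\le4D^2$.

So from any state in $\mathcal Y_k$ or in an earlier stage, $\ell_{k,n}$ has mean within $D$ of $\theta_k$ and variance at most $5nD^2$. An average of $20n$ copies is within $2D$ of $\theta_k$ with probability at least $3/4$. By Hoeffding's inequality, the median of $J$ such averages is outside this range with probability at most $e^{-J/8}$.

The loss of a rollout from stage $k$ is at least $\ell_{k+1,n}$, and it equals $\ell_{k,n}$ if the rollout starts in $\mathcal Y_k$. Medians of averages are monotone in the samples. Hence every reading is good with probability at least $1-2e^{-J/8}$.

*The ideal algorithm.* For the analysis, replace each bad reading in stage $k$ by $\theta_k$, which is good. Condition on the initial reading. The ideal algorithm is then the PF of the following FK model:

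- $U_p$ is the run up to $\sigma_p$, with its readings;
- $G_p$ is the product of the scores at times in $(\sigma_{p-1},\sigma_p]$.

Rollouts use fresh randomness, so the run remains Markov when past readings are revealed. Since $G_1\cdots G_m=w$, the targets of this PF are $Z$ and $[\![S]\!]f$.

*Condition (1).* Let $I_*:=(2C^2)^{-14D-1}$. By Lemmas 3 and 4, $I(a,b)\ge I_*$ whenever $[a,b]$ lies within some $[a_{p-1},b_p]$. Scores are at most 1, so for $p\le q$ the sandwich gives
$$\frac{Z_q}{Z_{p-1}}\ge\frac{\mathrm E[w_{0,b_q}]}{\mathrm E[w_{0,a_{p-1}}]}\ge I(a_{p-1},b_q).$$

Suppose $b_p\le a_q$. Dropping the scores outside $(T_{b_p},T_{a_q}]$ and using (R1) gives $h_{p,q}\le C\,I(b_p,a_q)$. Also $I(a_{p-1},b_q)\ge I_*^2\,I(b_p,a_q)$.

Suppose instead $b_p>a_q$. Then $h_{p,q}\le1$, and $I(a_{p-1},b_q)\ge I(a_{p-1},b_p)\,I(b_p,b_q)\ge I_*^2$.

In both cases $G_ph_{p,q}\le CI_*^{-2}Z_q/Z_{p-1}$. So (1) holds with $K=C^2I_*^{-4}=C^{O(D)}$. Take $N=\lceil200Km/\varepsilon^2\rceil$.

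*Cost.* By (R3) and the sandwich, a particle takes at most $\lambda(b_p-a_{p-1})$ expected steps in round $p$. By Lemma 4, the expected number of readings is at most $R:=1+7D\lambda nN$. Each costs at most $20nJ\cdot\lambda n$ expected steps.

Let $J$ be the least odd integer above $8\log(40R)$. The expected number of bad readings is then at most $1/20$, so the real and ideal algorithms differ with probability at most $1/20$. The ideal cost exceeds ten times its mean with probability at most $1/10$. The total failure probability is at most $2/25+1/20+1/10<1/4$, and the cost $O(R\lambda n^2J)$ is as stated. ∎

### Proof of Theorem 2

Implicit constants depend only on $A$, and $\asymp$ denotes equality up to such factors.

*The martingale.* Let $\mu_t$ be the conditional mean of $\log w$ at time $t$. Put $M_k:=\mu_{T_k}$ and $e_k(y):=\mathrm E_y[\log w_{k,n}]$. By (3), $e_k$ has oscillation $O(1)$. For $a\le b$,
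$$M_b-M_a=\log w_{a,b}+e_b(Y_b)-e_a(Y_a). \tag{4}$$
The increment $\Delta_k:=M_{k+1}-M_k$ is conditionally centred and has conditional range $O(1)$, so $|\Delta_k|=O(1)$. Consequently $\mu_t$ is within $O(1)$ of both $M_k$ and $M_{k+1}$ during stage $k$.

*Readings.* Let $s_k(y):=\mathrm E_y[\Delta_k^2]$, and redefine $\theta_k:=\sum_{j\ge k}\mathrm E[\Delta_j^2]$. During stage $k$, orthogonality of martingale differences and (3), applied to the $s_j$, give $v=\theta_k+O(1)$. Choose $D=O(1)$, $D\ge1$, such that $|v-\theta_k|\le D$ and (2) holds with $m=\lceil nD\rceil$.

By Azuma's inequality, the conditional fourth central moment of $\log w$ is $O(n^2)$. Estimate $\mu$ by $\log w$, and $v$ by $(\log w-\log w')^2/2$ for pairs of independent rollouts. Medians of $J$ averages of $O(n^2)$ samples give $|\hat\mu-\mu|\le1$ and $|\hat v-v|\le1$, except with probability $2e^{-J/8}$.

The ideal algorithm substitutes the true values when this fails. Its readings are good, so Lemma 4 applies.

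*Short stretches.* We claim that
$$\mathrm E_y\,e^{2(M_b-M_a)}=O(1)\qquad(y\in\mathcal Y_a,\ a\le b,\ \theta_a-\theta_b\le7D). \tag{5}$$
Since $\Delta_k$ is bounded and centred, $\mathrm E_ye^{4\Delta_k}\le e^{K_0s_k(y)}$ for some $K_0=O(1)$. Thus $\exp\sum_k(4\Delta_k-K_0s_k(Y_k))$ is a supermartingale. Cauchy–Schwarz bounds the left side of (5) by
$$\Big(\mathrm E_y\exp\sum_{a\le k<b}K_0s_k(Y_k)\Big)^{1/2}.$$
The hypotheses give $\nu_{k-1}/A\le P_{k-1}(y,\cdot)\le A^2\nu_{k-1}$. So $P_{k-1}(y,\cdot)$ is at most $A^3$ times the prior law of $Y_k$. As $s_k$ is bounded,
$$\mathrm E[e^{K_0s_k(Y_k)}\mid Y_{k-1}]\le1+O(\theta_k-\theta_{k+1}).$$
Multiplying these bounds for $a<k<b$, and bounding $s_a$ by a constant, proves (5).

*Condition (1).* Let $\Phi_k:=\mathrm Ee^{M_k-M_0}$, which is nondecreasing by Jensen's inequality. Mixing implies (R1). By (4) and (R1), the values $\mathrm E_ye^{M_b-M_a}$ are comparable over $y\in\mathcal Y_a$. They are therefore all $\asymp\Phi_b/\Phi_a$. By (5) and Lemma 4, $\Phi_{b_p}\asymp\Phi_{a_{p-1}}$.

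Replacing $\hat\mu$ by $\mu$ changes any product of consecutive potentials by a factor of at most $e^2$. The sandwich and Jensen's inequality give
$$\Phi_{a_q}\le\mathrm Ee^{\mu_{\sigma_q}-\mu_0}\le\Phi_{b_q},$$
so $Z_q\asymp\Phi_{b_q}$.

Given $U_p$, let $j\in[a_p,b_p]$ be the first index with $T_j\ge\sigma_p$. Then $|M_j-\mu_{\sigma_p}|=O(1)$, and Jensen's inequality gives
$$h_{p,q}(U_p)=O\big(\mathrm E[e^{M_{b_q}-M_j}\mid U_p]\big)=O(\Phi_{b_q}/\Phi_j)=O(Z_q/Z_{p-1}).$$
The same argument with exponent 2, started at $\sigma_{p-1}$ and combined with (5), gives $\mathrm E[G_p^2\mid U_{p-1}]=O(1)$. So (1) holds with $K=O(1)$.

The cost analysis of Theorem 1 now applies, with $O(n^2J)$ rollouts per reading. ∎

### Proof of Theorem 3

We first bound how much the sums along the paths of a tree can reveal about its upper edges.

**Lemma A.1.** *Consider a rooted tree of depth $2n$ with at most $B'$ edges. Let $\Pi$ be the orthogonal projection of $\mathbb R^{\rm edges}$ onto the span of the indicator vectors of the paths from the root to depth $2n$. Put $\rho_e:=\Pi_{ee}$. Then*
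$$\sum_{\mathrm{depth}(e)\le n}\rho_e^2\le B'/n^2 .$$

*Proof.* A vector $z$ in the span is a flow: at depths less than $2n$, $z_e$ is the sum of $z$ over the child edges of $e$. Let $\|z\|_e^2$ be the sum of squares over $e$ and its descendants. Let $\mathcal C_e\ge0$ be the least constant with $z_e^2\le\mathcal C_e\|z\|_e^2$ for all $z$ in the span. The vector $z=\Pi 1_e$ has $z_e=\|z\|^2=\rho_e$, so $\rho_e\le\mathcal C_e$.

For $e$ of depth at most $n$, let $S_e$ be the sum of $\mathcal C$ over its children. Cauchy–Schwarz gives $z_e^2\le S_e(\|z\|_e^2-z_e^2)$. Hence $\mathcal C_e\le S_e/(1+S_e)$, and so $\mathcal C_e+\mathcal C_e^2\le S_e$. Summing and telescoping,
$$\sum_{\mathrm{depth}(e)\le n}\mathcal C_e^2\le\sum_{\mathrm{depth}(e)=n+1}\mathcal C_e .$$

Let $e$ have depth $n+1$, with $n_e$ edges in its subtree, including itself. Each of the $n$ levels of that subtree carries total flow $z_e$. So $n|z_e|\le\sqrt{n_e}\,\|z\|_e$, which gives $\mathcal C_e\le n_e/n^2$. These subtrees are disjoint. ∎

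*The programs.* Put
$$\eta:=(192\log n)^{-1/2},\qquad\delta:=5/(n\eta^3).$$
Both programs keep an iteration counter, a position $s$ starting at 0, and a fair coin drawn in the first iteration. The observable $f$ is the coin. The loop runs while $s<4n$.

Each iteration draws $\alpha\sim N(0,1)$. Given $\alpha$, it draws a jointly Gaussian pair $(\beta,\gamma)$ of standard normals with correlation $d$. Let $\zeta:=\alpha+\beta+\gamma$. The position increases by
$$\xi:=1+\eta\zeta\,1_{\{|\eta\zeta|\le1/2\}}\in[\tfrac12,\tfrac32].$$

In program $\mathsf P_0$, $d=0$ always. Call an iteration *marked* if it is among the first $n$ and the coin is 1. In program $\mathsf P_1$, marked iterations use $d=\delta\alpha\,1_{\{|\delta\alpha|\le1/2\}}$ and the others use $d=0$. In both programs every iteration has score $g:=1/\mathrm E[e^\xi]<1$, where the expectation is computed with $d=0$.

Since $|d|\le1/2$, we have $\mathrm Ee^{u\zeta}\le e^{2u^2}$ for all real $u$. Therefore
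$$\Pr(|\eta\zeta|>1/2)\le2n^{-6}. \tag{6}$$
By Cauchy–Schwarz, $\mathrm E\xi=1+O(n^{-3})$, and the two truncations change $\mathrm Ee^\xi$ by $O(n^{-3})$. Also $\mathrm E[e^{\eta(\beta+\gamma)}\mid\alpha]=e^{\eta^2(1+d)}$. For a marked iteration of $\mathsf P_1$, this gives
$$r:=g\,\mathrm Ee^\xi=\exp(\eta^3\delta+\eta^4\delta^2/2)\,\big(1+O(n^{-3})\big).$$
Hence $r^n\to e^5$.

*Regularity.* Give a nonterminated state the stage $\min(\lfloor s/4\rfloor,n-1)$. Stage $k$ is entered with $s\in[4k,4k+\frac32]$ and lasts at most 8 iterations. So $\lambda=9$ works, $\ell_{k,k+1}\le8$, and $w_{k,k+1}\ge e^{-12}$.

Start from $y\in\mathcal Y_k$. Let $\tau$ be the number of iterations until stage $l$, let $\tau'\le n$ count the marked ones, and let $s'$ be the final position. For $\mathsf P_0$, set $\tau'=0$. Optional stopping at the bounded time $\tau$ gives
$$\mathrm E_y\big[g^\tau e^{s'-s}r^{-\tau'}\big]=1. \tag{7}$$
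Here $g^\tau=w_{k,l}$, $\;|s'-s-4(l-k)|\le\frac32$, and $1\le r^{\tau'}\le e^6$ for large $n$. So (R1) holds with $C=e^{12}$.

For $l=n$, optional stopping applied to the position gives $|\mathrm E_y\tau-4(n-k)|\le2$. Since $\ell_{k,n}=(1-g)\tau$, (R2) holds with $D=8$.

*The gap.* Every run has more than $2n$ iterations. By the argument for (7), the expected weight given the coin is one value $Z_*\le e^{-4n}$ in three cases: either coin in $\mathsf P_0$, and coin 0 in $\mathsf P_1$. For coin 1 in $\mathsf P_1$ it is at least $r^ne^{-4n-3/2}\ge20Z_*$, for large $n$.

So the two evidences differ by a factor above 10. Also $[\![S]\!]f$ is $1/2$ in $\mathsf P_0$ and at least $20/21$ in $\mathsf P_1$. Either task therefore forces the laws of the algorithm's outputs to be at total variation distance at least $1/2$.

*Reduction to a Gaussian experiment.* We may assume $n\le B\le n^4$. The generated states form a tree, and down to depth $2n$ all scores and checkpoints are the same. Call a state at depth $2n$ a *leaf*.

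We give the algorithm extra information. It is told all coins. On creating a leaf, it is also told the sums of $\alpha$, of $\beta$ and of $\gamma$ along the path to that leaf. By (6), except with probability $2Bn^{-6}=o(1)$, these sums give the positions of all its leaves. The algorithm can then simulate everything below the leaves itself, identically for both programs. So the laws of the revealed data, including the algorithm's random seed, must be at distance at least $1/2-o(1)$.

By adding one path and some leaves at the end, we may assume there are exactly $B$ leaves and at most $4B$ edges. Regard the generated tree as a subtree of the complete $2B$-ary tree of depth $2n$, with all coins and edge variables drawn in advance. Thus $\alpha,\beta,\gamma$ are vectors indexed by edges. Condition on the coins and the seed, and let $\chi_e$ indicate that edge $e$ is marked.

The indicator vectors of the leaf paths are linearly independent, since each has its own last edge. Apply Gram–Schmidt in order of creation to obtain $v_1,\dots,v_B$. Each $v_j$ is determined by the earlier observations. Observing the $j$-th leaf is equivalent to observing the inner products of $v_j$ with $\alpha$, $\beta$ and $\gamma$.

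Let $V$ have columns $v_j$, so that $\Pi=VV^\top$. Write $\hat\alpha:=\Pi\alpha$, and likewise $\hat\beta$ and $\hat\gamma$. Under $\mathsf P_0$, successive Gaussian conditioning shows two facts:

- the observed inner products are i.i.d. standard normals;
- given all of them, $\alpha\sim N(\hat\alpha,\mathrm{Id}-\Pi)$.

From here on, expectations are under $\mathsf P_0$.

*Moments.* The coordinate $\hat\alpha_e=\sum_jv_j(e)\langle v_j,\alpha\rangle$ is the final value of a martingale with conditionally Gaussian increments. Its predictable variance is $\sum_jv_j(e)^2=\rho_e$. The fourth Hermite polynomial of such a martingale is again a martingale, so
$$\mathrm E[\hat\alpha_e^4-6\hat\alpha_e^2\rho_e+3\rho_e^2]=0.$$
By Cauchy–Schwarz,
$$\mathrm E\hat\alpha_e^4\le36\,\mathrm E\rho_e^2,\qquad \mathrm E[\hat\alpha_e^2\rho_e]\le6\,\mathrm E\rho_e^2 . \tag{8}$$
The same bounds hold for $\hat\beta$ and $\hat\gamma$.

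*Relative entropy.* Let $\mathrm{KL}$ be the relative entropy of $\mathsf P_0$ with respect to $\mathsf P_1$, for the revealed data *together with the whole vector $\alpha$*. This bounds the relative entropy for the revealed data alone. The algorithm's choices still depend on $\alpha$ only through the leaf sums.

The law of $\alpha$ is the same in both programs, so condition on it. Define
$$\Lambda:=\mathrm{diag}\big(\delta\chi_e\alpha_e1_{\{|\delta\alpha_e|\le1/2\}}\big),\qquad F:=\begin{pmatrix}0&V^\top\Lambda V\\V^\top\Lambda V&0\end{pmatrix},\qquad z:=\begin{pmatrix}V^\top\beta\\V^\top\gamma\end{pmatrix}.$$
In both programs $(\beta,\gamma)$ is now Gaussian. Each path is a function of the earlier observations. So the conditional law of each observation is the same as if the paths had been fixed beforehand.

Multiplying these conditional densities, the density of $z$ under $\mathsf P_1$ is given by the formula for $N(0,\mathrm{Id}+F)$, with $F$ evaluated at the realized paths. Under $\mathsf P_0$ it is that of $N(0,\mathrm{Id})$. Hence
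$$\mathrm{KL}=\tfrac12\,\mathrm E\big[\log\det(\mathrm{Id}+F)+z^\top\big((\mathrm{Id}+F)^{-1}-\mathrm{Id}\big)z\big].$$

Since $\|F\|\le1/2$, we have $\log\det(\mathrm{Id}+F)\le\operatorname{tr}F=0$ and $(\mathrm{Id}+F)^{-1}-\mathrm{Id}\preceq-F+2F^2$. Moreover,
$$z^\top Fz=2\sum_{i,j}\langle v_i,\beta\rangle\langle v_j,\gamma\rangle\,v_i^\top\Lambda v_j$$
has mean zero. Indeed, for $i\le j$ the factor $\langle v_j,\gamma\rangle$ is centred given the other factors, and for $i>j$ the same holds for $\langle v_i,\beta\rangle$. Therefore
$$\mathrm{KL}\le\mathrm E\|Fz\|^2=\mathrm E\|\Pi\Lambda\hat\beta\|^2+\mathrm E\|\Pi\Lambda\hat\gamma\|^2 .$$

The vector $\hat\beta$ is supported on the generated edges. The probability that one of these has $|\delta\alpha_e|>1/2$ is at most $8Be^{-1/(8\delta^2)}$. Since $\mathrm E\|\hat\beta\|^4\le3B^2$, this event contributes $o(1)$, by Cauchy–Schwarz.

Outside it, $\Lambda\hat\beta=\delta\,\mathrm{diag}(\chi_e\hat\beta_e)\,\alpha$. Now condition on the revealed data only, so that $\alpha$ has mean $\hat\alpha$ and covariance at most $\mathrm{Id}$. Using (8),
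$$\mathrm E\|\Pi\Lambda\hat\beta\|^2\le\delta^2\sum_e\mathrm E\big[\chi_e\hat\beta_e^2(\hat\alpha_e^2+\rho_e)\big]+o(1)\le42\,\delta^2\!\!\sum_{\mathrm{depth}(e)\le n}\!\!\mathrm E\rho_e^2+o(1).$$
The same bound holds for $\hat\gamma$. Lemma A.1 with $B'=4B$ gives
$$\mathrm{KL}\le336\,\delta^2B/n^2+o(1)=O(B\log^3n/n^4)+o(1).$$
By Pinsker's inequality, distance $1/2-o(1)$ requires $\mathrm{KL}\ge1/2-o(1)$. Hence $B=\Omega(n^4/\log^3n)$. ∎

### Proof of Theorem 4

*The programs.* Both are single loops in which each iteration has score $1/2$. The first $D$ iterations each draw a fair bit. Let $d$ be the number of ones, and let $d_0:=\lceil0.45D\rceil$. Program $\mathsf P_0$ then performs $d_0$ further iterations, and $\mathsf P_1$ performs $\min(d,d_0)$.

The evidence of $\mathsf P_0$ is $2^{-D-d_0}$, and that of $\mathsf P_1$ is at least $2^{-D}(3/4)^D$. Their ratio is at least $(0.75\cdot2^{0.45})^D>1.02^D$.

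*Regularity.* In $\mathsf P_1$, let $H(x)$ be the expected future weight from $x$. Changing one bit changes the length of the run by at most one. So the two successors of a bit-drawing state have $H$-values within a factor 2 of each other. It follows that every iteration multiplies $H$ by a factor in $[4/3,8/3]$.

Let $n:=-\lfloor\log_3H(x_0)\rfloor=\Theta(D)$. Give a nonterminated state the stage $\min(n+\lfloor\log_3H(x)\rfloor,\,n-1)$. Since $8/3<3<(4/3)^4$, each stage has between one and four iterations. Thus $\lambda=5$ works and $w_{k,k+1}\ge1/16$.

The identity $\mathrm E_y[w_{k,l}H(Y_l)]=H(y)$ places $\mathrm E_y[w_{k,l}]$ within a factor 3 of $3^{k-l}$. So (R1) holds with $C=16$. The total loss is at most $D$, so (R2) holds.

For $\mathsf P_0$, use the stage lengths of any one run of $\mathsf P_1$ with $D+d_0$ iterations. Its weights and losses are deterministic, so this staging is regular with the same constants.

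*Indistinguishability.* Run the algorithm on both programs with the same randomness. The two executions agree unless, on $\mathsf P_0$, it generates a state at depth $D$ with $d<d_0$.

On $\mathsf P_0$ its view is independent of the bits. So each state it generates at depth $D$ has $d<d_0$ with probability at most $e^{-D/200}$, by Hoeffding's inequality. With $B$ steps, the outputs are at total variation distance at most $Be^{-D/200}$. Success on both programs requires distance at least $1/2$. ∎
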